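# On the Accuracy Required of Parameter Estimates in the Adaptive Control of a Class of Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider finite partially observed Markov decision processes whose nonzero transition matrices are row-allowable and have known zero patterns. We give a necessary and sufficient condition for small, time-varying errors in these matrices to cause only small errors in the filter, with probability 1 and uniformly over times, policies and priors. The filter must forget its prior as observations accumulate, and the actions that yield no observation must be leaktight, which is a decidable property of their zero patterns. Under forgetting alone, a polylogarithmic rate of convergence of the estimates suffices. With no observations at all, the result characterizes the finite families of stochastic matrices whose products are uniformly stable under perturbations that preserve zeros, which settles the uniform form of Rabin's stability problem. Self-optimizing policies follow when the optimality equation has a continuous solution.**

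## I. INTRODUCTION

A controller that does not know the transition law of a partially observed Markov decision process (POMDP) usually runs the Bayes filter with estimated parameters and treats the result as exact [1]. The methodology of [7] reduces the self-optimality of this scheme to two tasks: solving the optimality equation, and showing that the estimated information state approaches the true one. For recent work on the first task, see [10]. Hsu, Chuang and Arapostathis [11] carried out the second for row-allowable matrices. They assumed that products of bounded length mix, and that successive estimates differ by $O(1/t)$. The time-uniform bounds of [5], [13] for misspecified filters also rest on mixing. Much is known about forgetting a wrong prior [6], [12], [14], but this does not tell us when parameter errors accumulate. A system that idles or wears out unobserved need not forget anything, and its filter may still be robust.

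Without observations the question is an old one. Rabin [17] proved that products of positive stochastic matrices are stable under small perturbations, uniformly in their length. He asked about stability of general probabilistic automata when zeros are preserved. Kesten gave a counterexample, and the positive result was extended to weakly ergodic families (see [16]). Bounds that need no mixing are known for the stationary law of a single chain [15] and for regular branching programs [2]. For general branching programs of bounded width, the amplification is at most polylogarithmic in the length [3], [19]. We know of no earlier necessary and sufficient condition.

This paper gives one, for finite models with row-allowable matrices and known zero patterns. The error is measured with probability 1, uniformly over policies and priors. Call an action *silent* if it has only one possible observation, and *sensing* otherwise.

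- Products of the silent matrices are uniformly stable if and only if the family is *leaktight*. The error is then linear in the perturbation. Otherwise, arbitrarily small time-invariant perturbations produce errors whose supremum is at least 1 (Theorem 3.4).
- The filter is robust uniformly in time if and only if the silent matrices are leaktight and the filter forgets as the number of sensing steps grows. If it forgets but there is a leak, the accuracy needed over a horizon $T$ lies between two powers of $1/\log T$ (Theorem 3.7).

Leaktight automata were introduced by Fijalkow, Gimbert, Kelmendi and Oualhadj [8] to decide the value 1 problem. Their link with perturbation theory appears to be new.

Section II sets up the model and recalls two tools. Section III proves the results on products and applies them to filtering and adaptive control. One proof is given in the Appendix.

## II. PRELIMINARIES

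### A. Partially Observed Markov Decision Process

The state space is $\boldsymbol X=\{1,\dots,N\}$ with $N\ge2$. The observation space $\boldsymbol Y$ and the action space $\boldsymbol U$ are finite. A *kernel* is a family of nonnegative matrices

$$Q(y,u)_{ij}=\text{Prob}(X_{t+1}=j,\,Y_{t+1}=y\mid X_t=i,\,U_t=u),$$

so that $\sum_yQ(y,u)$ is stochastic. A nonnegative matrix is *row-allowable* if it has no zero row. The following is in force throughout.

*Assumption 2.1:* Each $Q(y,u)$ is either zero or row-allowable.

A *letter* is a pair $a=(y,u)$ with $Q_a:=Q(y,u)\ne0$. It is silent or sensing according to its action. The matrix of a silent letter is stochastic. For a word $w=a_1\cdots a_t$ put $Q_w=Q_{a_1}\cdots Q_{a_t}$ and $|w|=t$. Let $q$ be the smallest positive entry of $Q$.

Let $\boldsymbol\Psi$ be the set of probability row vectors, with vertices $\mathbf e_i$, and write $\langle x\rangle=x/(x\mathbf 1)$. If $w_t$ is the word recorded up to time $t$, the information state is $\psi_t=\langle\psi_0Q_{w_t}\rangle$.

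Vectors carry the $l_1$ norm, and $\|M\|$ is the largest $l_1$ norm of a row of $M$. The positive constants $K$ and $c$ may change from line to line.

### B. Ergodic Control

Let $\tilde c(\psi,u)$ be the expected one-stage cost, which is linear in $\psi$. The criterion is

$$J(\psi_0,\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi_{\psi_0}\sum_{t=0}^{T-1}\tilde c(\psi_t,U_t).$$

For a constant $\rho$ and a bounded measurable function $h$, the discrepancy function is

$$D(\psi,u)=\tilde c(\psi,u)+\sum_{y:\,Q(y,u)\ne0}\psi Q(y,u)\mathbf 1\;h(\langle\psi Q(y,u)\rangle)-\rho-h(\psi).$$

The optimality equation is $\min_uD(\psi,u)=0$ for all $\psi$. Telescoping gives, for every policy,

$$J(\psi_0,\pi)=\rho+\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E^\pi_{\psi_0}D(\psi_t,U_t).\tag{1}$$

### C. Adaptive Control

The kernel $Q^\theta$ depends continuously on a parameter in a compact set $\Theta\subset\mathbb R^{N_\theta}$, and its zero entries do not depend on the parameter. We write $Q$ for the true kernel. Let $\hat\theta_t$ be an estimate available at time $t$. We consider two estimates of $\psi_t$:

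$$\hat\psi_t=\big\langle\hat\psi_{t-1}Q^{\hat\theta_t}(Y_t,U_{t-1})\big\rangle,\qquad \check\psi_t=\big\langle\psi_0Q^{\hat\theta_t}_{w_t}\big\rangle,\tag{2}$$

with $\hat\psi_0=\psi_0$. The first is the *recursive* filter of [11]. The second is *recomputed* from the record with the latest estimate.

Two matrices, or two kernels, are *$\delta$-close* if $e^{-\delta}M\le M'\le e^\delta M$ entrywise. Let $\delta_t$ be the least $\delta$ for which $Q^{\hat\theta_t}$ is $\delta$-close to $Q$. Consistency of $\hat\theta_t$ implies $\delta_t\to0$.

A *$\delta$-perturbation* of $Q_w$ is a product $\hat Q_w=Q^{(1)}_{a_1}\cdots Q^{(t)}_{a_t}$ in which each $Q^{(s)}$ is any kernel $\delta$-close to $Q$. For $T\le\infty$ define

$$\Delta_T(\delta)=\sup\big\|\langle\psi Q_w\rangle-\langle\psi\hat Q_w\rangle\big\|,\tag{3}$$

where the supremum is over $\psi\in\boldsymbol\Psi$, words of length at most $T$, and $\delta$-perturbations.

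Every word has positive probability under the policy that plays its actions. Thus $\Delta_T(\delta)$ is the best bound on the error of the recursive filter up to time $T$ that holds with probability 1 for all policies, all priors and all estimated kernels of accuracy $\delta$.

### D. Stochastic Matrices

The *pattern* $[M]$ of a nonnegative matrix is the set of positions of its positive entries. Patterns multiply as relations. Fix $m\ge1$ such that $f^m$ is idempotent for every pattern $f$.

For a stochastic matrix $M$, let $r(M)$ be the number of recurrent classes of $M^m$. These classes are aperiodic, so

$$M^\sharp=\lim_{k\to\infty}M^{mk}$$

exists. Both $r(M)$ and $[M^\sharp]$ depend only on $f=[M]$, and we also write $r(f)$ and $f^\sharp$. The pattern $f^\sharp$ consists of the pairs $(i,j)\in f^m$ with $j$ recurrent for $f^m$.

Let $(P_a)$ be a finite family of stochastic matrices. An *expression* $E$ is built from letters by products and $\sharp$, and it has an evident value $P_E$. Replacing each $\sharp$ by the $m$th power gives a word $E^\circ$.

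*Definition 2.1:* A *leak* is an expression with $r(P_E)\ne r(P_{E^\circ})$. The family is *leaktight* if it has no leak.

This restates the algebraic criterion of [8]. The pairs $([P_E],[P_{E^\circ}])$ form the smallest set $\mathcal M$ that contains the pairs $([P_a],[P_a])$ and is closed under products and under $(f,p)\mapsto(f^\sharp,p^m)$. Each $(f,p)\in\mathcal M$ satisfies $f\subseteq p$. Since $|\mathcal M|\le4^{N^2}$, leaktightness can be decided from the patterns alone.

We use two published results.

*Factorization forests* [18]: Let a morphism map nonempty words into a finite semigroup $\mathcal S$. Every word is the root of a tree of height at most $9|\mathcal S|$ whose leaves are letters and whose inner nodes are the concatenations of their children. If a node has more than two children, they all have the same idempotent image.

*The matrix-forest theorem* [4]: For a stochastic matrix $H$ and $s>0$,

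$$\det(sI+I-H)=\sum_{k=1}^N\chi_k(H)s^k,\qquad s(sI+I-H)^{-1}=\frac{\sum_k\Phi_k(H)s^k}{\sum_k\chi_k(H)s^k},$$

where $\chi_N=1$, and the $\chi_k$ and the entries of the $\Phi_k$ are polynomials with nonnegative coefficients in the entries of $H$.

The first nonzero coefficient $\chi_k(M^m)$ has index $r=r(M)$, the multiplicity of the eigenvalue 1. Letting $s\to0$ gives

$$M^\sharp=\Phi_r(M^m)/\chi_r(M^m).\tag{4}$$

Hence $M^\sharp$ is continuous on any set of stochastic matrices on which $r$ is constant. If that set is compact, then uniformly on it

$$\|M^{mk}-M^\sharp\|\le Ke^{-ck}.\tag{5}$$

Indeed, the difference is $(M^m-M^\sharp)^k$, and $M^m-M^\sharp$ ranges over a compact set of matrices of spectral radius less than 1.

## III. MAIN RESULT

We begin with products of the silent matrices $P_a=Q_a$. Any finite family of stochastic matrices can occur in this role. Let $S_T(\delta)$ be the supremum of $\|P_w-\hat P_w\|$ over silent words of length at most $T$ and their $\delta$-perturbations. Clearly $S_T\le\Delta_T$.

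*Lemma 3.1:* If $(P_a)$ is leaktight, then $S_\infty(\delta)\le K\delta$, where $K$ depends only on $N$ and $q$.

*Proof:* We may assume $\delta\le1$. Apply the factorization forest theorem to $w\mapsto[P_w]$. We show by induction on $l$ that there are $\eta_l\in(0,1)$ and $K_l$ with the following property. For each word $w$ with a tree of height at most $l$, there is a pattern $f$ with $(f,[P_w])\in\mathcal M$ such that every $\delta$-perturbation satisfies

$$\hat P_w(i,j)\ge\eta_l\quad\text{for all }(i,j)\in f,\tag{6}$$

$$\|P_w-\hat P_w\|\le K_l\delta.\tag{7}$$

Inequality (6), and the use of forests to obtain it, follow the lower bound lemma of [8].

For a letter take $f=[P_a]$, $\eta_0=q/3$ and $K_0=2$. For the induction step write $\eta=\eta_l$ and $L=2^{N^2}+1$. If the root has at most $2L$ children, multiply their patterns. This gives (6) and (7) with constants $\eta^{2L}$ and $2LK_l$.

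Otherwise $w=w_1\cdots w_n$ with $n>2L$, and all the $P_{w_k}$ have the same idempotent pattern $p$. Let $f_k$ be the pattern supplied for $w_k$. By a *class* we mean a recurrent class of $p$, and $R$ denotes the union of the classes. Each class is closed under every $\hat P_{w_k}$.

Suppose $(g,p)\in\mathcal M$. Each class is closed under $g$, so it contains a recurrent class of $g^m$. Since $r(g)=r(p)$, it contains exactly one, and $g^m$ has no others. Therefore:

(∗) every row of $g^\sharp$ lies in $R$, and rows of $g^\sharp$ indexed by the same class are equal.

Take any $L$ consecutive patterns $f_k$. Two of their prefix products coincide, and so do two of their suffix products. Thus there are a prefix product $f^-$, a suffix product $f^+$, and pairs $(g,p),(\tilde g,p)\in\mathcal M$ with $f^-g=f^-$ and $\tilde gf^+=f^+$. Consequently

$$f^-g^\sharp\subseteq f^-,\qquad \tilde g^\sharp f^+\subseteq f^+.\tag{8}$$

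Let $B$ be the product of the corresponding $L$ matrices $\hat P_{w_k}$. By (∗), (8) and the induction hypothesis, $B$ has two properties.

- It enters $R$ from every state with probability at least $\eta^L$.
- For each class $C$, it has a column whose entries in the rows of $C$ are all at least $\eta^L$.

Put $\alpha=1-\eta^L$. Then $B$ multiplies the mass outside $R$ by at most $\alpha$. It also contracts every zero-sum vector supported in one class by the factor $\alpha$. Both statements apply to the unperturbed product as well.

To prove (7), write

$$P_w-\hat P_w=\sum_{k=1}^nP_{w_1\cdots w_{k-1}}\,(P_{w_k}-\hat P_{w_k})\,\hat P_{w_{k+1}\cdots w_n}.$$

Each row of the first factor has mass at most $\alpha^{\lfloor(k-1)/L\rfloor}$ outside $R$. A row of the middle factor indexed by a state of a class is supported in that class and sums to zero. Hence

$$\|P_w-\hat P_w\|\le K_l\delta\sum_{k=1}^n\big(\alpha^{\lfloor(k-1)/L\rfloor}+\alpha^{\lfloor(n-k)/L\rfloor}\big)\le2L\eta^{-L}K_l\delta.$$

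To prove (6), take $f^-,g$ from the first $L$ children and $\tilde g,f^+$ from the last $L$. Put $f=f^-g^\sharp\tilde g^\sharp f^+$, so that $(f,p)\in\mathcal M$. Given $(i,j)\in f$, choose $x$ with $(i,x)\in f^-g^\sharp$ and $(x,j)\in\tilde g^\sharp f^+$. By (∗), $x$ lies in a class $C$. By (∗) and (8), we have $(i,x)\in f^-$, and $(x',j)\in f^+$ for every $x'\in C$. The children between the prefix and the suffix keep the chain in $C$, so $\hat P_w(i,j)\ge\eta^{2L}$.

The height is at most $9\cdot2^{N^2}$, and the lemma follows. ∎

The converse holds at every choice of the positive entries, and it needs only time-invariant errors.

*Lemma 3.2:* Suppose $(P_a)$ has a leak. There is $\kappa>0$ such that, for all large $T$, some family of stochastic matrices $(P'_a)$ that is $(\log T)^{-\kappa}$-close to $(P_a)$ satisfies

$$\max_{|w|\le T}\|P_w-P'_w\|\ge1-o(1)\qquad(T\to\infty).$$

*Proof:* Let $\mathcal P$ be the set of stochastic families with the given patterns. It is convex and relatively open in an affine space. Fix a compact convex neighborhood $\mathcal N\subset\mathcal P$ of $P$, and regard the values of expressions as functions on $\mathcal N$.

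*Step 1: isolating one iteration.* Take a leak $E$. Turn it into $E^\circ$ by replacing one $\sharp$ at a time, always choosing one whose argument is a word. At some step $r$ changes. So there are a word $v$ and an expression $F[\cdot]$ with one hole such that $F[v^\sharp]$ and $F[v^m]$ have different values of $r$. Replace $F$ by its smallest subexpression that contains the hole and has this property.

Let $G_n$ be the value of $F[v^{mn}]$, and $G_\infty$ that of $F[v^\sharp]$. For finite $n$, the patterns of all subexpressions are independent of $n$. By minimality, the argument of each $\sharp$ in $F$ has the same $r$ for all $1\le n\le\infty$.

Apply (4) and (5), first to $v$ and then upward through $F$. They show that every subexpression is continuous on the compact set $\{1,2,\dots,\infty\}\times\mathcal N$. At each $\sharp$, the denominator in (4) is therefore bounded away from zero, and (5) holds uniformly.

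Put $H_n=G_n^m$ and $r=r(G_1)$. By continuity, $\chi_k(H_\infty)=0$ for $k<r$. Since $r(G_\infty)\ne r$, this also holds for $k=r$. Thus

$$\chi_r(H_n)>0\ \text{ for finite }n,\qquad\chi_r(H_n)\to0.\tag{9}$$

*Step 2: exponential rates.* The matrix $V=P_v^m$ has an idempotent pattern, so its nonzero irreducible diagonal blocks are positive. Let $\lambda_1,\lambda_2,\dots$ be the Perron roots of the transient ones. They are functions on $\mathcal P$ with values in $(0,1)$.

Call a sequence of nonnegative functions $z_n$ on $\mathcal N$ *tame* if it is identically zero, or if there is a nonempty finite set $\mathcal A$ of monomials in the $\lambda_i$ such that

$$\log z_n=n\log\max_{\mu\in\mathcal A}\mu+O(\log n)$$

uniformly, with $z_n$ bounded away from zero when $1\in\mathcal A$. Sums and products of tame sequences are tame. Tameness is also preserved by factors that are bounded above and away from zero.

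The entries of $V^n$ are tame. To see this, suppose $V(i,j)>0$, and let $\lambda$ be the largest Perron root of a positive block lying on a path from $i$ to $j$. Staying in that block gives $V^n(i,j)\ge c\lambda^n$. A path changes blocks fewer than $N$ times, which gives $V^n(i,j)\le Kn^N\lambda^n$.

By (4) and Step 1, tameness passes upward through $F$. Hence $\chi_r(H_n)$ is tame, and by (9) its set $\mathcal A$ is nonempty and does not contain 1. Put $\Lambda=\max_{\mu\in\mathcal A}\mu$.

*Step 3: the rate moves with the parameter.* Each $\mu\in\mathcal A$ is real analytic on $\mathcal P$, because Perron roots of positive matrices are simple. Its values lie in $(0,1)$. The closure of $\mathcal P$ contains a family of 0–1 matrices, where every diagonal block of $V$ has spectral radius 0 or 1. So $\mu$ tends to 0 or 1 there, and is not constant.

It follows that $\prod_{\mu\in\mathcal A}(\mu-\mu(P))$ is a nonzero analytic function. There is therefore a segment $P(\varepsilon)$ in $\mathcal N$, with $P(0)=P$, on which no $\mu$ is constant. By analyticity, one fixed monomial attains the maximum for all small $\varepsilon\ge0$. Hence

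$$|\Lambda(P(\varepsilon))-\Lambda(P)|\ge c\,\varepsilon^{\ell}$$

for some integer $\ell\ge1$ and all small $\varepsilon$.

Take $P'=P(n^{-1/(2\ell)})$. Let $H$ and $H'$ be the values of $H_n$ at $P$ and $P'$. Step 2 gives

$$|\log\chi_r(H)-\log\chi_r(H')|\ge c\sqrt n-O(\log n)\to\infty.\tag{10}$$

*Step 4: amplification.* Consider the piecewise affine functions

$$x\mapsto\max_k\{\log\chi_k(H)+kx\},\qquad x\mapsto\max_k\{\log\chi_k(H')+kx\}.$$

All coefficients $\chi_k$ are bounded, and both coefficients of index $r$ are at least $e^{-Kn}$. So both functions equal $Nx$ for $x\ge K$, and both have slope $r$ for $x\le-Kn$. Together they have at most $2N$ breakpoints.

By (10), there is an interval in $[-Kn,K]$, of length tending to infinity, on which they are affine with different slopes $k$ and $k'$. Let $\log s$ be its midpoint. Then

$$\frac{\chi_j(H)s^j}{\chi_k(H)s^k}\to0\qquad(j\ne k),$$

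and likewise for $H'$ and $k'$.

Put $W=s(sI+I-H)^{-1}$, and define $W'$ from $H'$ with the same $s$. These matrices are stochastic. Pass to any subsequence on which $k,k'$ are constant and $W,W'$ converge. The polynomial $\det(szI+I-H)/(\chi_k(H)s^k)$ tends to $z^k$. So $k$ of its roots tend to 0 and the others tend to infinity. Equivalently, $k$ eigenvalues of $W$ tend to 1 and the others tend to 0.

The eigenvalue 1 of a stochastic matrix is semisimple. Hence $W^N$ and $(W')^N$ converge to idempotent matrices of ranks $k$ and $k'$. As the ranks differ, some nonzero vector is fixed by one limit and annihilated by the other. The subsequence was arbitrary, so

$$\liminf_{n\to\infty}\|W^N-(W')^N\|\ge1.$$

*Step 5: returning to words.* We have $W=\sum_{j\ge0}s(1+s)^{-j-1}H^j$. Thus $W^N$ and $(W')^N$ are averages of $H^j$ and $(H')^j$ under one law for $j$, whose mean is $N/s$. By Markov's inequality, some $j\le nN/s\le e^{Kn}$ satisfies $\|H^j-(H')^j\|\ge1-o(1)$.

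Now replace every $\sharp$ in $F$ by the power $mn^2$. By (5), this changes $H$ and $H'$ by at most $n^Ke^{-cn^2}$, and their $j$th powers by $o(1)$. The result is a word of length at most $e^{Kn}$. Take $n=\lfloor(\log T)/K\rfloor$ and any $\kappa<1/(2\ell)$. ∎

A leak can amplify errors only slowly. The next bound adapts the theorem and the random restriction method of [3], [19] to arbitrary transition matrices.

*Lemma 3.3:* For every family and every $T\ge3$,

$$S_T(\delta)\le K\big(\delta(\log T)^{N-2}+1/T\big),$$

where $K$ depends only on $N$.

*Proof:* This is proved in the Appendix. ∎

Lemmas 3.1 and 3.2 together give the following.

*Theorem 3.4:* For a finite family of stochastic matrices, these statements are equivalent.

1) The family is leaktight.
2) $S_\infty(\delta)\le K\delta$ for some $K$ and all $\delta>0$.
3) For some $\delta>0$, the supremum of $\|P_w-P'_w\|$ over all words and all $\delta$-close stochastic families $(P'_a)$ is less than 1.

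Thus uniform stability depends only on the zero patterns, is decidable, and is always Lipschitz. In particular, a language accepted by a leaktight automaton with an isolated cut-point is unchanged by small perturbations that preserve zeros.

Two large classes are leaktight although they need not forget. If the matrices share a positive invariant vector, no expression has a transient state, and so $f=p$ throughout $\mathcal M$. If they are upper triangular, as in models of deterioration, then $r$ counts the states fixed by every letter of the expression, whether or not $\sharp$ is used.

*Example 3.1:* Imperfect repair creates a leak. Let the states be good, worn and broken. Action $b$ moves good to worn and worn to broken. Action $a$ restores a worn machine with probability $1-\theta$ and otherwise changes nothing. The broken state is absorbing, and both actions are silent.

A worn machine survives $(a^nb)^k$ with probability $(1-\theta^n)^k$. Take $\theta'=\theta e^\varepsilon$ with $\varepsilon$ small, and $k=\lfloor(\theta e^{\varepsilon/2})^{-n}\rfloor$. As $n\varepsilon\to\infty$, the survival probability tends to 1 under $\theta$ and to 0 under $\theta'$. Hence $S_T(\delta_T)\to2$ whenever $\delta_T\log T\to\infty$, which matches Lemma 3.3 for $N=3$.

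We now bring in the sensing letters. Define

$$d_n=\sup\big\|\langle\mathbf e_iQ_w\rangle-\langle\mathbf e_jQ_w\rangle\big\|,$$

where the supremum is over $i,j$ and words with at least $n$ sensing letters. Put $d_n=0$ if there is no such word. The sequence decreases to a limit $d_\infty$. Since $\langle\psi Q_w\rangle$ is a convex combination of the normalized rows of $Q_w$, the same bound holds for any two priors.

*Lemma 3.5:* Let $n\ge1$ and $w=w'v$. Suppose that either $v$ has exactly $n$ sensing letters, or $w'$ is empty and $v$ has at most $n$. Let $\hat Q_w$ be a perturbation of any size that changes each sensing letter of $v$, and the product along each maximal silent run of $v$, by at most $\varepsilon$ in norm. Then

$$\|\langle\psi Q_w\rangle-\langle\psi\hat Q_w\rangle\|\le d_n+6nq^{-n}\varepsilon.$$

In particular, for $\delta\le1$,

$$\Delta_T(\delta)\le d_n+6nq^{-n}\big(2\delta+S_T(\delta)\big).\tag{11}$$

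*Proof:* The word $v$ splits into at most $3n$ of these factors, all substochastic. So $\|Q_v-\hat Q_v\|\le3n\varepsilon$. Put $\phi=\langle\psi\hat Q_{w'}\rangle$, and note that $\phi Q_v\mathbf 1\ge q^n$. The inequality $\|\langle x\rangle-\langle x'\rangle\|\le2\|x-x'\|/(x\mathbf 1)$ gives

$$\|\langle\phi Q_v\rangle-\langle\phi\hat Q_v\rangle\|\le6nq^{-n}\varepsilon.$$

Finally, $\langle\phi Q_v\rangle$ is within $d_n$ of $\langle\psi Q_w\rangle$, and equals it if $w'$ is empty. ∎

The next lemma shows that robustness forces forgetting. It is similar in spirit to the use of time-dependent perturbations in dynamics [9].

*Lemma 3.6:* If $w$ has $n\ge1$ sensing letters and $0<\delta\le1$, then for all $i,j$

$$\Delta_{|w|}(\delta)\ge\tfrac12\|\langle\mathbf e_iQ_w\rangle-\langle\mathbf e_jQ_w\rangle\|-\sqrt{8/(nq\delta)}.$$

*Proof:* Write $\Delta=\Delta_{|w|}(\delta)$, and let $d$ be the distance between the two normalized rows. We may assume that $g:=d/2-\Delta>0$. Put $\gamma=q\delta/2$.

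We may multiply any set of rows of a sensing letter by $1-\gamma$. The removed mass can be given to another letter of the same action, whose rows are then multiplied by at most $1+\gamma/q$. The resulting kernel is $\delta$-close to $Q$.

We modify the sensing letters of $w$ one at a time. Let $M=M'Q_aM''$ be the current product, where $Q_a$ is next to be modified. Define a probability vector by

$$\phi^i(x)=\frac{M'(i,x)\,(Q_aM''\mathbf 1)(x)}{(M\mathbf 1)(i)},$$

and define $\phi^j$ in the same way. The stochastic matrix obtained by normalizing the rows of $Q_aM''$ maps these vectors to $\langle\mathbf e_iM\rangle$ and $\langle\mathbf e_jM\rangle$. Hence $\|\phi^i-\phi^j\|\ge d-2\Delta$, and some set $A$ has $\phi^j(A)-\phi^i(A)\ge g$.

Multiplying the rows in $A$ by $1-\gamma$ increases $\log\big((M\mathbf 1)(i)/(M\mathbf 1)(j)\big)$ by

$$\log\frac{1-\gamma\phi^i(A)}{1-\gamma\phi^j(A)}\ge\gamma g.$$

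After all $n$ modifications, the total increase is at least $2\Gamma$, where $\Gamma=n\gamma g/2$.

Choose a prior on $\{i,j\}$ for which the true posterior odds of $X_0=i$ against $X_0=j$ are $e^{-\Gamma}$. The perturbed odds are then at least $e^\Gamma$. So the true filter is within $2e^{-\Gamma}$ of $\langle\mathbf e_jQ_w\rangle$, and the perturbed filter is within $2e^{-\Gamma}+\Delta$ of $\langle\mathbf e_iQ_w\rangle$. Thus $d\le2\Delta+4e^{-\Gamma}$. This gives $g\le2/\Gamma$, that is, $g^2\le8/(nq\delta)$. ∎

These lemmas identify the two conditions that matter.

*Assumption 3.1:* $d_\infty=0$.

*Assumption 3.2:* The silent matrices form a leaktight family.

Assumption 3.1 is weak ergodicity with time counted in sensing steps. It holds, whatever the silent matrices are, if each sensing matrix satisfies the column condition $B_{i_1j}\ge\varepsilon B_{i_2j}$ of [11]. Indeed, that condition survives left multiplication by a stochastic matrix, and $n$ such factors bring normalized rows within $N(1-\varepsilon^2)^{n-1}$ of each other [11, Lemma 3.5].

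*Theorem 3.7:* Under Assumption 2.1, $\Delta_\infty(\delta)\to0$ as $\delta\to0$ if and only if Assumptions 3.1 and 3.2 both hold. More precisely:

1) If both hold, then $\Delta_\infty(\delta)\le d_n+Knq^{-n}\delta$ for all $n\ge1$ and $\delta\le1$.
2) If Assumption 3.1 holds, then $\Delta_T(\delta_T)\to0$ whenever $\delta_T(\log T)^{N-2}\to0$.
3) If Assumption 3.2 fails, then $\liminf_{T}\Delta_T((\log T)^{-\kappa})\ge1$ for some $\kappa>0$.
4) If Assumption 3.1 fails, then $\Delta_\infty(\delta)\ge d_\infty/2$ for every $\delta>0$. If there is also no silent action, the threshold is $1/T$: we have $\Delta_T(\delta_T)\to0$ when $T\delta_T\to0$, and $\liminf_T\Delta_T(\delta_T)\ge d_\infty/2$ when $T\delta_T\to\infty$.

*Proof:* Part 1 follows from (11) and Lemma 3.1. For part 2, insert Lemma 3.3 in (11), let $T\to\infty$, and then let $n\to\infty$. Part 3 follows from Lemma 3.2.

The first claim of part 4 follows from Lemma 3.6 by letting $n\to\infty$. Suppose there is no silent action. The supremum defining $d_T$ is then attained on words of length $T$, because the normalized rows of a word are convex combinations of those of any suffix. So Lemma 3.6 also gives the stated lower limit. For the upper bound, corresponding entries of the two filters differ by a factor of at most $e^{2T\delta}$, so $\Delta_T(\delta)\le e^{2T\delta}-1$.

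Parts 1, 3 and 4 give the equivalence. ∎

A silent word occurs with probability 1 when its actions are played. So the obstruction in part 3 applies equally to the mean error.

We turn to the adaptive problem.

*Assumption 3.3:* With probability 1, $\hat\theta_t$ converges to the true parameter. In addition, either Assumption 3.2 holds, or $\delta_t=O((\log t)^{-(N-1)})$ with probability 1.

*Theorem 3.8:* Suppose Assumptions 2.1, 3.1 and 3.3 hold. For every policy and prior, $\|\check\psi_t-\psi_t\|\to0$ with probability 1. Also, $\|\hat\psi_t-\psi_t\|\to0$ almost surely on the event that sensing actions are used infinitely often.

*Proof:* We have $\|\check\psi_t-\psi_t\|\le\Delta_t(\delta_t)$, so the first claim follows from parts 1 and 2 of Theorem 3.7.

For the second, fix $n$ and apply Lemma 3.5 to the suffix $v$ of $w_t$ that starts at the $n$th most recent sensing letter. Its starting time $\tau$ tends to infinity with $t$, so the errors in its sensing letters tend to zero.

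If Assumption 3.2 holds, each silent run of $v$ has error at most $K\sup_{s\ge\tau}\delta_s$, which tends to zero. Otherwise, cut the run at the times $T_k=2^{2^k}$. By Lemma 3.3, the piece between $T_k$ and $T_{k+1}$ has error

$$O\big(2^{-k(N-1)}2^{k(N-2)}+1/T_{k+1}\big)=O(2^{-k}).$$

The sum over the pieces that end after $\tau$ again tends to zero.

In both cases $\limsup_t\|\hat\psi_t-\psi_t\|\le d_n$. Now let $n\to\infty$. ∎

Slow variation of the estimates, as assumed in [11], cannot replace the second sentence of Assumption 3.3. Add to Example 3.1 a sensing action that emits a fair coin and resets the machine to the worn state. Then $d_1=0$. Take $\hat\theta_t=\theta\exp(c/\sqrt{\log(t+2)})$ with $c$ small, so that the increments are $O(1/t)$.

In stage $n$, reset and then play $(a^nb)^{k}$ with $k=\lfloor\theta^{-n}/n\rfloor$. The stage ends by time $e^{O(n)}$, so the estimated chance of breaking in each round is at least $\theta^ne^{c'\sqrt n}$ for some $c'>0$. The estimated probability of surviving the stage tends to 0, while the true one tends to 1.

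The last result follows the methodology of [7], [11].

*Theorem 3.9:* Suppose Assumptions 2.1, 3.1 and 3.3 hold. Suppose also that the optimality equation has solutions $(\rho_\theta,h_\theta(\psi))$ that are jointly continuous on $\Theta\times\boldsymbol\Psi$. Then any policy with $U_t\in\arg\min_uD_{\hat\theta_t}(\check\psi_t,u)$ is self-optimizing, that is, it attains the optimal average cost of the true model. The same holds with $\hat\psi_t$ in place of $\check\psi_t$, provided the resulting policy senses infinitely often with probability 1.

*Proof:* For each $u$, the discrepancy is uniformly continuous and bounded on $\Theta\times\boldsymbol\Psi$. We have $D_{\hat\theta_t}(\check\psi_t,U_t)=0$. By Theorem 3.8, the true discrepancy $D(\psi_t,U_t)$ tends to zero with probability 1, and hence in mean. By (1), the policy has cost $\rho$. No policy does better, since $D\ge0$. The recursive case is identical. ∎

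## IV. CONCLUSION

For row-allowable models with known zero patterns, time-uniform robustness of the adaptive filter has exactly two obstructions. One is a failure to forget across sensing steps. The other is a leak among the silent actions, which can be read from the zero patterns. A leak is overcome by estimates that converge at a polylogarithmic rate. When neither obstruction is present, no rate is needed.

The necessity statements allow all kernels with the given zero patterns, and a narrower parameterization may avoid the harmful errors. The necessity of Assumption 3.1 concerns bounds that hold with probability 1. We have not characterized robustness in mean, nor treated nonzero matrices with zero rows. The exact power of $\log T$ for a given leaking family also remains open.

## APPENDIX

*Proof of Lemma 3.3:* Fix $T$. Let $\sigma_k(\delta)$ be the supremum of $\|P_1\cdots P_t-\hat P_1\cdots\hat P_t\|$ over $t\le T$ and all $k\times k$ stochastic matrices such that $\hat P_s$ is $\delta$-close to $P_s$. Then $\sigma_1=0$. We show that

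$$\sigma_k(\delta)\le\sigma_{k-1}(K\delta\log T)+K\delta+2/T,\tag{12}$$

with $K$ depending only on $k$. Iterating (12) proves the lemma. Since $\sigma_k\le2$, we may assume that $\delta$ is small.

Consider one pair $P,\hat P$, and identify maps $f$ of $\{1,\dots,k\}$ with 0–1 stochastic matrices. Then $P=\sum_f\mu(f)f$, where $\mu(f)=\prod_iP(i,f(i))$. Define $\hat\mu$ in the same way, so that $|\hat\mu-\mu|\le K\delta\mu$.

Let $f_0$ maximize $\mu$. Put $b=1-\mu(f_0)$ and $c_0=k^{-k}$, so that $\mu(f_0)\ge c_0$. The noninjective maps have $\mu$-mass at least $c_0b$. This is clear if $f_0$ is noninjective. If $f_0$ is a bijection, some row $i$ has $1-P(i,f_0(i))\ge b/k$. The maps that differ from $f_0$ only at $i$ are noninjective, and their mass is at least $(b/k)k^{-(k-1)}$.

Define $\nu(f)=\mu(f)/2$ for $f\ne f_0$, and $\nu(f_0)=c_0b/2$. Put $\omega=\mu-\nu\ge\mu/2$ and $\hat\nu=\hat\mu-\omega$. Since $\mu$ and $\hat\mu$ both have mass 1, we have $|\hat\mu(f_0)-\mu(f_0)|\le K\delta b$. Hence $|\hat\nu-\nu|\le K\delta\nu$. The measures $\nu$ and $\hat\nu$ have the same mass $\beta\le b$. Therefore

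$$P=\sum_f\omega(f)f+\beta F,\qquad\hat P=\sum_f\omega(f)f+\beta\hat F,$$

where $F$ and $\hat F$ are stochastic and $K\delta$-close.

Independently at each time, draw one term of this decomposition and use it in both products. Call the time *free* if the last term is drawn, and *collapsing* if a noninjective map is drawn. The original products are the expectations of the random ones.

Given that a time is free or collapsing, it is collapsing with probability at least $c_0/3$. Outside an event of probability $1/T$, every stretch without a collapse therefore contains at most $K\log T$ free times. Also, the expected number of free times after the last collapse is at most $3/c_0$. This counts all free times if there is no collapse.

Fix the initial state and cut the products after each collapsing time. At each cut, both chains lie in a common set of $k-1$ states determined by the draws. Up to the last cut, they are thus described by products of at most $T$ stochastic matrices of size $k-1$, the first of which has identical rows. Outside the exceptional event, corresponding matrices are $K\delta\log T$-close. This part contributes at most $\sigma_{k-1}(K\delta\log T)$.

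The part after the last cut contributes at most $K\delta$ in expectation, and the exceptional event contributes at most $2/T$. This proves (12). ∎
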